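\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\bXi}{\bm{\Xi}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\nm}[1]{\left\|#1\right\|_{L^2}}

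\title{Convergence Rate Analysis of SOAP with Constant Momentum\\ under Bounded Nondegenerate Stochastic Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SOAP is run with a constant momentum parameter $\theta$ and a tiny damping $\varepsilon$, whereas its existing convergence rates let $\theta\to1$ and rely on a large $\varepsilon$ or an assumed lower bound on the second-moment estimate. We analyze SOAP with exact eigenvectors for every constant $\theta$ and every refresh period, with no eigengap condition. We assume bounded stochastic gradients whose Gram matrices have Lipschitz means and nondegenerate fluctuations. With second-moment parameter $\beta=1-K^{-1/2}$, the average gradient norm over $K$ steps is $\mathcal O(K^{-1/4})$, with a dimension-dependent constant. If the gradients also excite every rank-one direction and the first $\lceil\sqrt K\rceil$ steps only collect statistics, $\varepsilon$ enters only through a logarithm. For fixed $\beta$ near one and small step sizes, the worst-case error floor is $\Theta(\sqrt{1-\beta})$ when $\theta>0$ and the other parameters are fixed. Convex $2\times3$ examples show that neither condition on the Gram matrices can be dropped, and that the guarantee fails for general projections that are conditionally independent of the current gradient.
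\end{abstract}

\section{Introduction}

SOAP \citep{vyas} runs Adam \citep{kingma} in the eigenbasis of the two preconditioners of Shampoo \citep{gupta}. Like Adam, it is used with a constant momentum parameter, such as $\theta=0.95$, and a damping $\varepsilon$ far below the scale of the squared gradients. For Adam this regime is well understood. A given second-moment parameter $\beta$ can fail on some problem \citep{reddi}, but the error vanishes as $\beta\to1$ and the step size decreases, while $\theta$ stays fixed \citep{zhang,defossez}. With bounded gradients, the rate is $K^{-1/4}$ up to logarithms of $K$ and $1/\varepsilon$ \citep{defossez}.

The theory of SOAP covers a different regime. \citet{lilin} proved a $K^{-1/4}$ rate for arbitrary orthogonal projections that are conditionally independent of the current stochastic gradient. \citet{sun} removed the independence requirement and reduced the dimension factor to that known for Shampoo \citep{lidonglin}. Both results set $1-\theta=\Theta(K^{-1/2})$. Both also take $\varepsilon$ on the scale of the noise, or assume a comparable lower bound on the second-moment estimate. Under that schedule the momentum becomes an accurate estimate of the gradient, and any well-conditioned preconditioner turns it into a descent direction. The choice of basis therefore plays no role.

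With constant $\theta$ the momentum stays noisy, and the basis is computed from the very samples that the momentum contains. This correlation biases the update. Taking $\beta$ close to one slows down the preconditioners, but it need not slow down their eigenvectors: near a repeated eigenvalue, one sample can turn them by a right angle. It is thus unclear whether SOAP shares the convergence guarantee of Adam.

We show that it does, in its dependence on $K$, when the stochastic gradients are bounded and their Gram matrices have Lipschitz means and nondegenerate fluctuations. For Algorithm~\ref{soap} with any constant $\theta$, any refresh period, $\beta$ close enough to one, and $\eta\le c(1-\beta)/(L\Lambda^2)$, we prove
\begin{equation}\label{rate}
\frac1K\sum_{k=1}^K\E\left[\|\nabla f(\X_k)\|_F^2\right]\le C\left(\frac{\Delta}{\eta K}+\frac{\Lambda^2}{(1-\beta)K}+\Lambda^2(1-\beta)\right).
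\end{equation}
Here $\Delta$ is the optimality gap after a warm-up, and $\Lambda$, given in Theorem~\ref{upper}, involves no eigengap. The main step is Lemma~\ref{speed}: the average speed of the eigenbasis is controlled by the error with which the preconditioners track their means, however close their eigenvalues are. To our knowledge, (\ref{rate}) gives the first convergence rate for SOAP with constant positive momentum.

Theorem~\ref{lower} shows that the last term of (\ref{rate}) has the right order in $1-\beta$, and that each condition on the Gram matrices is needed. It also shows that the choice of basis now matters. The singular vectors of the previous gradient, one of the choices admitted by \citet{lilin}, send the iterates uphill for every $\beta$ near one on a fixed convex problem where (\ref{rate}) holds for the eigenbasis. Earlier counterexamples for matrix optimizers have other causes: low-rank projection for GaLore \citep{he}, and the orthogonalization of a skewed momentum for Muon, in work of Do, Dereich, and Jentzen \citep[see][Lemma~C.7]{litan}.

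Our assumptions are stronger than those of \citet{lilin} and \citet{sun}, and our dimension dependence is worse. In particular, $\Lambda$ is too large to certify the values of $\beta$ used for large models. As in those papers, SOAP here means the version with exact eigenvectors. We make no claim about implementations that use one QR step and reorder $\V_k$.

\begin{algorithm}[t]
\caption{SOAP}\label{soap}
\begin{algorithmic}
\STATE Hyperparameters: step sizes $\eta_k$, $\theta$, $\beta$, $\varepsilon$, refresh period $T$
\STATE Initialize $\X_1$, orthogonal $\bP_0$ and $\bQ_0$, and $\M_0,\V_0,\bL_0,\bR_0$ equal to zero.
\FOR{$k=1,2,\dots,K$}
\STATE $\G_k=\mathrm{GradOracle}(\X_k)$, \quad $\M_k=\theta\M_{k-1}+(1-\theta)\G_k$
\STATE $\V_k=\beta\V_{k-1}+(1-\beta)(\bP_{k-1}^T\G_k\bQ_{k-1})^2$
\STATE $\X_{k+1}=\X_k-\eta_k\cA_k\M_k$, \quad where $\cA_k\Y=\bP_{k-1}\dfrac{\bP_{k-1}^T\Y\bQ_{k-1}}{\sqrt{\V_k+\varepsilon}}\bQ_{k-1}^T$
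\STATE $\bL_k=\beta\bL_{k-1}+(1-\beta)\G_k\G_k^T$, \quad $\bR_k=\beta\bR_{k-1}+(1-\beta)\G_k^T\G_k$
\IF{$k\bmod T=0$}
\STATE $\bP_k=\mathrm{Eigenvector}(\bL_k)$, \quad $\bQ_k=\mathrm{Eigenvector}(\bR_k)$
\ELSE
\STATE $\bP_k=\bP_{k-1}$, \quad $\bQ_k=\bQ_{k-1}$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Problem Settings, Notations, and Assumptions}

We minimize a possibly nonconvex $f:\mathbb R^{m\times n}\to\mathbb R$ with $f^*=\inf f>-\infty$. Squares, roots, and quotients in Algorithm~\ref{soap} act entrywise. The routine $\mathrm{Eigenvector}$ is any measurable map that returns an orthonormal eigenbasis sorted by nonincreasing eigenvalue. Let $\F_k$ be the history up to and including $\G_k$. We write $x_+=\max\{x,0\}$, and $\nm{\mathbf Z}=(\E\|\mathbf Z\|_F^2)^{1/2}$ for a random matrix or scalar. An unmarked norm is the operator norm of a linear map or the Euclidean norm of a vector. The fluctuations of the two Gram matrices are
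\[
\bXi_k^L=\G_k\G_k^T-\E[\G_k\G_k^T|\F_{k-1}],\qquad \bXi_k^R=\G_k^T\G_k-\E[\G_k^T\G_k|\F_{k-1}].
\]
We use the following assumptions, with $\nu,\lambda\in(0,1]$.
\begin{enumerate}
\item Smoothness: $\nabla f$ is $L$-Lipschitz in the Frobenius norm.
\item Bounded unbiased estimator: $\E[\G_k|\F_{k-1}]=\nabla f(\X_k)$ and $\|\G_k\|_F\le1$.
\item Lipschitz second moments: $\E[\G_k\G_k^T|\F_{k-1}]=\bS_L(\X_k)$ and $\E[\G_k^T\G_k|\F_{k-1}]=\bS_R(\X_k)$, where $\bS_L$ and $\bS_R$ are $2L$-Lipschitz in the Frobenius norm.
\item Nondegenerate fluctuations: $\E\big[|\langle\A,\bXi_k^L\rangle|\,\big|\F_{k-1}\big]\ge\nu\|\A\|_F$ for every traceless symmetric $\A$, and likewise for $\bXi_k^R$. If the Gram matrices are always diagonal and $\mathrm{Eigenvector}$ returns permutation matrices on diagonal inputs, we require this only for diagonal $\A$.
\item Excitation or damping: $\E[(\mathbf p^T\G_k\mathbf q)^2|\F_{k-1}]+\varepsilon\ge\lambda$ for all unit vectors $\mathbf p$ and $\mathbf q$.
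\end{enumerate}

The bound $1$ in Assumption 2 is a normalization, since scaling $f$, $\G_k$, and $\sqrt\varepsilon$ together leaves the iterates unchanged. Given this bound, Assumption 3 holds for i.i.d.\ sampling of $L$-smooth losses. Assumption 4 permits discrete noise and does not restrict the multiplicities of the eigenvalues of $\bS_L$ and $\bS_R$. It holds whenever the conditional variances of the two inner products are at least $2\nu\|\A\|_F^2$. Assumption 5 always holds with $\lambda=\varepsilon$, and its purpose is to allow $\varepsilon\ll\lambda$.

For example, suppose that $\G_k$ contains an independent additive term with i.i.d.\ centered uniform entries of variance $s^2$. The quadratic part of this term alone contributes variance at least $\frac45s^4\|\A\|_F^2$, so Assumptions 4 and 5 hold with $\nu=\frac25s^4$ and $\lambda=s^2$.

\section{Convergence Rate of SOAP}

The following theorem holds uniformly in the refresh period and in the way $\mathrm{Eigenvector}$ breaks ties.

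\begin{theorem}\label{upper}
There are absolute constants $c,C>0$ with the following property. Suppose that Assumptions 1--5 hold. Let $0\le\theta<1$, $0<\beta<1$, $T\ge1$, $0<\varepsilon\le1$, and
\[
\tau=\left\lceil\frac1{1-\beta}\right\rceil,\qquad \Lambda=\frac1{1-\theta}\left(\frac1\lambda+\frac{\max\{m,n\}^{3/2}}{\nu\sqrt\lambda}\right),\qquad \Delta=\E[f(\X_{\tau+1})]-f^*.
\]
Suppose that $\eta_k=\eta$ for $k>\tau$, and that
\begin{equation}\label{cond}
\tau\ge\frac C\lambda\ln\frac{2mn}{\lambda\varepsilon},\qquad 0<\eta\le\frac{c(1-\beta)}{L\Lambda^2}.
\end{equation}
Then Algorithm~\ref{soap} satisfies (\ref{rate}) for every $K$. In particular, if $\sqrt K\ge\frac C\lambda\ln\frac{2mn}{\lambda\varepsilon}$, the choice $1-\beta=K^{-1/2}$ and $\eta=c/(L\Lambda^2\sqrt K)$ gives
\begin{equation}\label{rate2}
\frac1K\sum_{k=1}^K\E\left[\|\nabla f(\X_k)\|_F\right]\le\mathcal O\left(\frac{\Lambda\sqrt{1+L\Delta}}{K^{1/4}}\right).
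\end{equation}
\end{theorem}

If $\eta_k=0$ for $k\le\tau$, then $\Delta=f(\X_1)-f^*$, and for a given $\lambda$ the damping appears only in the logarithm in (\ref{cond}). If $\eta_k=\eta$ from the start, then $\Delta\le f(\X_1)-f^*+\eta\tau/\sqrt\varepsilon$, so no warm-up is needed for fixed $\varepsilon$. Multiplying (\ref{rate2}) by $\sqrt{\min\{m,n\}}$ gives a bound in the nuclear norm.

The proof treats $\tau$ consecutive iterations as one inexact preconditioned gradient step. Its error depends on the motion of the basis, which depends on the tracking error of $\bL_k$ and $\bR_k$, which in turn depends on the motion of the iterates. The step size condition makes this loop a contraction.

Block $j\ge1$ consists of the iterations $t+1,\dots,t+\tau$, where $t=j\tau$. Denote the tracking errors by $\B_k^L=\bS_L(\X_{k+1})-\bL_k$ and $\B_k^R=\bS_R(\X_{k+1})-\bR_k$. With all maxima taken over $t\le k\le t+\tau$, define
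\begin{align*}
g_j&=\nm{\nabla f(\X_{t+1})},&\delta_j&=\nm{\max\nolimits_k\|\X_{k+1}-\X_{t+1}\|_F},\\
b_j&=\nm{\B_t^L}+\nm{\B_t^R},& e_j&=\nm{\max\nolimits_k\|\B_k^L\|_F}+\nm{\max\nolimits_k\|\B_k^R\|_F}.
\end{align*}
Put $a=4/\sqrt\lambda$. For large enough $C$, condition (\ref{cond}) implies
\begin{equation}\label{facts}
1\le\tau(1-\beta)\le\tfrac32,\quad \beta^{\tau-1}\ge\tfrac14,\quad \beta^\tau\le\tfrac12,\quad a\le4\sqrt\tau,\quad 2mn\tau^2\exp(-\lambda\tau/16)\le\varepsilon.
\end{equation}
By Assumption 2, the matrices $\nabla f(\X_k)$, $\M_k$, $\bL_k$, and $\bR_k$ have Frobenius norm at most $1$, and the entries of $\V_k$ lie in $[0,1]$. Hence $b_j\le4$, and $\cA_k$ is self-adjoint with spectrum in $[2^{-1/2},\varepsilon^{-1/2}]$. The four lemmas that follow the proof are stated under the hypotheses of Theorem~\ref{upper}.

\begin{proof}[Proof of Theorem~\ref{upper}]
Let $\Gamma=\mathcal O(\Lambda)$, $\widetilde\cA_i$, and $z_j$ be as in Lemma~\ref{block}. Put $\gamma=\eta\tau$ and $u=L\gamma\Gamma$, and choose $c$ so that $u\Gamma\le2^{-11}$. We replace each $\nabla f(\X_i)$ in (\ref{expansion}) by $\nabla f(\X_{t+1})$ and use smoothness. This gives
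\begin{equation}\label{onestep}
\X_{t+\tau+1}=\X_{t+1}-\gamma\left(\bar\cA\,\nabla f(\X_{t+1})+\mathbf Z\right),\qquad \nm{\mathbf Z}\le r_j,\qquad \delta_j\le\gamma(ag_j+r_j),
\end{equation}
where $\bar\cA=\frac1\tau\sum_{i=t+1}^{t+\tau}\widetilde\cA_{i-1}$ has spectrum in $[2^{-1/2},a]$, and
\[
r_j:=z_j+aL\delta_j\le\Gamma\left(\tau^{-1/2}+b_j+2L\delta_j\right).
\]
The bounds on $\delta_j$ and $r_j$ yield $L\delta_j\le u(g_j+\tau^{-1/2}+b_j+2L\delta_j)$. As $\delta_j$ is finite, $L\delta_j\le2u(g_j+b_j+\tau^{-1/2})$. Substituting this into the bound on $r_j$ and into Lemma~\ref{track}, we obtain
\[
r_j\le\Gamma\left(2\tau^{-1/2}+2b_j+4ug_j\right),\qquad b_{j+1}\le\tfrac34b_j+16ug_j+13\tau^{-1/2}.
\]

We may assume $K\ge2\tau$, since otherwise (\ref{rate}) follows from $\|\nabla f(\X_k)\|_F\le1$. Let $J=\lfloor K/\tau\rfloor-1$, and collect the values for $j=1,\dots,J$ in vectors $\mathbf g,\mathbf b,\mathbf r$. The second recursion and the triangle inequality give
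\[
\|\mathbf b\|\le4+\tfrac34\|\mathbf b\|+16u\|\mathbf g\|+13\sqrt{J/\tau}.
\]
Solving for $\|\mathbf b\|$ and inserting the result into the first recursion, we get
\begin{equation}\label{rbound}
\|\mathbf r\|\le132u\Gamma\|\mathbf g\|+\Gamma\left(32+106\sqrt{J/\tau}\right)\le\tfrac18\|\mathbf g\|+106\Gamma\left(1+\sqrt{J/\tau}\right).
\end{equation}

Next, write $y=\|\nabla f(\X_{t+1})\|_F$. Smoothness, (\ref{onestep}), and $L\gamma a^2\le\frac18$ give, on every sample path,
\[
f(\X_{t+\tau+1})-f(\X_{t+1})\le-\frac{\gamma y^2}{\sqrt2}+\gamma y\|\mathbf Z\|_F+L\gamma^2\left(a^2y^2+\|\mathbf Z\|_F^2\right)\le-\frac\gamma4y^2+2\gamma\|\mathbf Z\|_F^2.
\]
Taking expectations and summing over the blocks yields $\|\mathbf g\|^2\le4\Delta/\gamma+8\|\mathbf r\|^2$. By (\ref{rbound}), $8\|\mathbf r\|^2\le\frac14\|\mathbf g\|^2+\mathcal O(\Gamma^2(1+J/\tau))$. Therefore
\[
\|\mathbf g\|^2+\|\mathbf r\|^2\le\mathcal O\left(\Delta/\gamma+\Gamma^2(1+J/\tau)\right).
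\]
Every $k$ in block $j$ satisfies $\nm{\nabla f(\X_k)}\le g_j+L\delta_j\le g_j+r_j$, and at most $2\tau$ iterations lie outside the $J$ blocks. So
\[
\sum_{k=1}^K\E\left[\|\nabla f(\X_k)\|_F^2\right]\le2\tau+2\tau\left(\|\mathbf g\|^2+\|\mathbf r\|^2\right)\le\mathcal O\left(\frac\Delta\eta+\Lambda^2\left(\tau+\frac K\tau\right)\right).
\]
This is (\ref{rate}), and (\ref{rate2}) follows by the Cauchy--Schwarz inequality.
\end{proof}

The next lemma takes the place of eigenvector perturbation bounds, which would divide by an eigengap. A sorted eigenbasis maximizes a linear function of $\bL_k$, so it is a follow-the-leader decision. That noise stabilizes such decisions is an idea from online learning \citep{kalai,abernethy}. Here the gradients themselves supply the noise, and we use a two-step inequality in the spirit of Tanaka's formula for local time.

Let $\D=\mathrm{diag}(m,m-1,\dots,1)$. For every $k$, whether or not it is a refresh time, let $\widehat\bP_k=\mathrm{Eigenvector}(\bL_k)$ and $\bPi_k=\widehat\bP_k\D\widehat\bP_k^T$. The path length of the left eigenbasis in block $j$ is
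\[
S_L=\sum_{k=t+1}^{t+\tau-1}\|\bPi_k-\bPi_{k-1}\|_F,
\]
and $S_R$ is defined from $\bR_k$ in the same way.

\begin{lemma}\label{speed}
We have $\nm{S_L}+\nm{S_R}\le\dfrac{12\max\{m,n\}^{3/2}}{\nu}\left(2\sqrt\tau+\tau e_j\right)$.
\end{lemma}

\begin{proof}
Let $\rho=\|\D\|_F\le m^{3/2}$ and $\phi(\bL)=\max_{\bP^T\bP=\mathbf I}\langle\bP\D\bP^T,\bL\rangle$. The function $\phi$ is $\rho$-Lipschitz, and $\phi(\bL_k)=\ip{\bPi_k}{\bL_k}$ by Ky Fan's maximum principle. Hence $\W_k=\bPi_k-\bPi_{k-1}$ satisfies $\ip{\W_k}{\bL_k}\ge0$. Both $\bPi_{k-1}$ and $\bPi_k$ are candidates in the maximum that defines $\phi(\bL_{k+1})$, so
\begin{align*}
\phi(\bL_{k+1})&\ge\ip{\bPi_{k-1}}{\bL_{k+1}}+\ip{\W_k}{\bL_{k+1}}_+\\
&\ge\phi(\bL_{k-1})+\ip{\bPi_{k-1}}{\bL_{k+1}-\bL_{k-1}}+\ip{\W_k}{\bL_{k+1}-\bL_k}_+.
\end{align*}
Put $\Y_k=(\bL_k-\bL_{k-1})/(1-\beta)=\bXi_k^L+\B_{k-1}^L$. We divide by $1-\beta$ and sum over $t<k<t+\tau$. The values of $\phi$ telescope to $[\phi(\bL_{t+\tau})-\phi(\bL_{t+1})]+[\phi(\bL_{t+\tau-1})-\phi(\bL_t)]$, and thus
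\begin{equation}\label{tanaka}
\sum_k\ip{\W_k}{\Y_{k+1}}_+\le\rho\Big\|\sum_k\Y_{k+1}\Big\|_F+\rho\Big\|\sum_k\Y_k\Big\|_F-\sum_k\ip{\bPi_{k-1}}{\Y_k}-\sum_k\ip{\bPi_{k-1}}{\Y_{k+1}}.
\end{equation}
Let $\bar e=\max_{t\le k\le t+\tau}\|\B_k^L\|_F$. The $\bXi_k^L$ are martingale differences with $\E[\|\bXi_k^L\|_F^2|\F_{k-1}]\le1$, and $\bPi_{k-1}$ is $\F_{k-1}$-measurable with Frobenius norm $\rho$. So each of the four terms on the right of (\ref{tanaka}) has $L^2$ norm at most $\rho(\sqrt\tau+\tau\nm{\bar e})$.

The matrix $\W_k$ is $\F_k$-measurable, symmetric, and traceless, with $\|\W_k\|_F\le2\rho$. It is diagonal in the diagonal case of Assumption 4. That assumption and $\E[\bXi_{k+1}^L|\F_k]=\mathbf 0$ give
\[
\E\left[\ip{\W_k}{\bXi_{k+1}^L}_+\Big|\F_k\right]\ge\frac\nu2\|\W_k\|_F.
\]
Let $Z$ be the sum over $k$ of the variables $\langle\W_k,\bXi_{k+1}^L\rangle_+$ minus their conditional means. It is a sum of martingale differences, so $\nm{Z}\le2\rho\sqrt\tau$. Moreover,
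\[
\frac\nu2S_L\le\sum_k\ip{\W_k}{\bXi_{k+1}^L}_+-Z\le\sum_k\ip{\W_k}{\Y_{k+1}}_++2\rho\tau\bar e-Z.
\]
Together with (\ref{tanaka}), this gives $\frac\nu2\nm{S_L}\le6\rho(\sqrt\tau+\tau\nm{\bar e})$. Adding the same bound for $S_R$ completes the proof.
\end{proof}

The following lemma bounds the tracking errors by the motion of the iterates.

\begin{lemma}\label{track}
We have $e_j\le b_j+8L\delta_j+12\tau^{-1/2}$ and $b_{j+1}\le\frac12b_j+8L\delta_j+12\tau^{-1/2}$.
\end{lemma}

\begin{proof}
Write $\mathbf C_i=\bS_L(\X_i)-\bS_L(\X_{t+1})$. Unrolling the recursion of $\bL_k$ gives, for $t\le k\le t+\tau$,
\[
\B_k^L=\beta^{k-t}\B_t^L+\mathbf C_{k+1}-(1-\beta)\sum_{i=t+1}^k\beta^{k-i}\left(\mathbf C_i+\bXi_i^L\right).
\]
By Assumption 3, the terms containing $\mathbf C$ contribute at most $4L\delta_j$ to the $L^2$ norm of the maximum over $k$. Summation by parts and Doob's inequality give
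\[
\nm{\max_k\Big\|\sum_{i=t+1}^k\beta^{k-i}\bXi_i^L\Big\|_F}\le2\nm{\max_k\Big\|\sum_{i=t+1}^k\bXi_i^L\Big\|_F}\le4\sqrt\tau.
\]
We add the corresponding bounds for $\B_k^R$ and use (\ref{facts}). For the second claim, take $k=t+\tau$.
\end{proof}

We next show that the second-moment estimate stays away from zero even when $\varepsilon$ is tiny.

\begin{lemma}\label{floor}
Let $\mathcal E$ be the event that all entries of $\V_k+\varepsilon$ are at least $a^{-2}=\lambda/16$ for all $t\le k\le t+\tau$. Then $\Pr(\mathcal E^c)\le\varepsilon/\tau$.
\end{lemma}

\begin{proof}
There is nothing to prove if $\varepsilon\ge\lambda/2$. Otherwise fix an entry, and let $y_i\in[0,1]$ be that entry of $(\bP_{i-1}^T\G_i\bQ_{i-1})^2$. Assumption 5 gives $\E[y_i|\F_{i-1}]\ge\lambda/2$. Since $\exp(-y)\le1-\frac58y$ on $[0,1]$, we have $\E[\exp(-y_i)|\F_{i-1}]\le\exp(-5\lambda/16)$. By Markov's inequality, $\sum_{i=k-\tau+1}^ky_i\ge\lambda\tau/4$ except with probability $\exp(-\lambda\tau/16)$. When this holds, the entry of $\V_k$ is at least $(1-\beta)\beta^{\tau-1}\lambda\tau/4\ge\lambda/16$. A union bound over the entries and over $k$, with (\ref{facts}), gives the claim.
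\end{proof}

The last lemma removes the momentum at the cost of the total variation of the preconditioner. \citet{chen} used this device for Adam-type methods in a fixed basis.

\begin{lemma}\label{block}
Let $\widetilde\cA_i=\cA_i$ if $\|\cA_i\|\le a$, and let $\widetilde\cA_i$ be the identity otherwise. For $t\le k\le t+\tau$, define $\N_k$ by
\begin{equation}\label{expansion}
\X_{k+1}-\X_{t+1}=-\eta\sum_{i=t+1}^k\widetilde\cA_{i-1}\nabla f(\X_i)-\eta\N_k.
\end{equation}
Then $z_j:=\frac1\tau\nm{\max_k\|\N_k\|_F}\le\Gamma(\tau^{-1/2}+b_j+L\delta_j)$, where $\Gamma\ge a^2$ is an absolute constant times $\Lambda$.
\end{lemma}

\begin{proof}
We first bound the variation of $\cA_i$. For orthogonal $\bP$ and $\bP'$, let $\mathbf O=\bP^T\bP'$. Then
\[
\|\bP\D\bP^T-\bP'\D\bP'^T\|_F^2=\sum_{p,q}(p-q)^2\mathbf O_{pq}^2\ge\sum_p\left(1-|\mathbf O_{pp}|\right)=\frac12\min_{\mathbf S}\|\bP-\bP'\mathbf S\|_F^2,
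\]
where $\mathbf S$ ranges over diagonal sign matrices. The operator $\cA_i$ does not depend on the signs of the columns of the two bases. On $\mathcal E$, changing $\V_{i-1}$ to $\V_i$ changes it by at most $a^3(1-\beta)/2$. Changing $(\bP,\bQ)$ to $(\bP',\bQ')$ changes it by at most $2a(\|\bP-\bP'\|+\|\bQ-\bQ'\|)$. We bound the effect of the first refresh in $[t,t+\tau-1]$ by $8a$, and the later ones by the display above and the triangle inequality. Thus, on $\mathcal E$ and for every $T$,
\[
\sum_{i=t+1}^{t+\tau}\|\cA_i-\cA_{i-1}\|\le a^3+8a+3a(S_L+S_R).
\]

The recursion of $\M_i$ gives the identity
\[
\cA_i\M_i=\cA_{i-1}\G_i+\frac{(\cA_i-\cA_{i-1})\M_i}{1-\theta}-\frac\theta{1-\theta}\left(\cA_i\M_i-\cA_{i-1}\M_{i-1}\right).
\]
On $\mathcal E$ we have $\widetilde\cA_i=\cA_i$ for $t\le i\le t+\tau$, so summing the identity yields
\[
\|\N_k\|_F\le\Big\|\sum_{i=t+1}^k\widetilde\cA_{i-1}\left(\G_i-\nabla f(\X_i)\right)\Big\|_F+\frac{a^3+10a+3a(S_L+S_R)}{1-\theta}.
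\]
The sum inside the norm is a martingale, whose maximum has $L^2$ norm at most $2a\sqrt\tau$. Outside $\mathcal E$, (\ref{expansion}) gives $\|\N_k\|_F\le\tau(\varepsilon^{-1/2}+a)$, which contributes at most $2a\sqrt\tau$ in $L^2$ by Lemma~\ref{floor}. Using $a^3\le4a^2\sqrt\tau$ and Lemma~\ref{speed}, we get $z_j\le\mathcal O(\Lambda)(\tau^{-1/2}+e_j)$. Lemma~\ref{track} completes the proof.
\end{proof}

\section{Lower Bounds for SOAP and Generalized SOAP}

As $K\to\infty$, Theorem~\ref{upper} leaves an error floor of order $\sqrt{1-\beta}$ in the gradient norm. Part (a) below shows that this order is attained. Parts (b)--(d) show that the floor need not vanish as $\beta\to1$ if we change the basis rule or drop either condition on the Gram matrices. In this section $\mathrm{Eigenvector}$ returns permutation matrices on diagonal inputs, $0\le\eta_k\le\eta$ for $k\le\tau$, and $\eta_k=\eta$ afterwards.

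\begin{theorem}\label{lower}
Fix $0<\theta<1$, $T\ge1$, and $0<\varepsilon\le1$. There are $\mu_0>0$ and $\beta_0<1$ such that every $\beta\in[\beta_0,1)$ admits a number $x_0$ with the following property. In each case below and for every $K$, there are a convex $f$ on $\mathbb R^{2\times3}$ and an oracle such that, for every $\eta>0$ and every $\X_1$ whose $(1,1)$ entry is at least $\eta x_0$,
\[
\Pr\left(\|\nabla f(\X_k)\|_F=\mu\text{ for all }k\le K\right)\ge\tfrac12.
\]
\begin{enumerate}
\item[(a)] The method is Algorithm~\ref{soap}, Assumptions 1--5 hold, and $\mu=\mu_0\sqrt{1-\beta}$.
\item[(b)] Each refresh instead sets $\bP_k$ and $\bQ_k$ to the sorted singular vectors of $\G_k$, Assumptions 1--5 hold, and $\mu=\mu_0$.
\item[(c)] The method is Algorithm~\ref{soap}, all assumptions except Assumption 3 hold, and $\mu=\mu_0$.
\item[(d)] The method is Algorithm~\ref{soap}, all assumptions except Assumption 4 hold, and $\mu=\mu_0$.
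\end{enumerate}
The retained assumptions hold with $L=1$, $\lambda=\varepsilon$, and an absolute constant $\nu$, with Assumption 4 in its diagonal form. The problem depends on $K$ only in (d), and in (b) it does not depend on $\beta$.
\end{theorem}

All four cases use one mechanism. Noise that pushes the momentum in the wrong direction also tends to move the relevant coordinate to a position where $\V_k$ is smaller, so uphill steps are amplified. In the same examples the gradient in that coordinate has constant magnitude. Adam therefore updates it by momentum SGD with deterministic step sizes, and has no such drift.

\begin{proof}
\emph{The construction.} Let $f(\X)=\varphi(\X_{11})$, where $\varphi'(x)=\mu\max\{-1,\min\{x+1,1\}\}$ and $\mu\le\frac12$. This function is convex and bounded below, and $\varphi'=\mu$ on $[0,\infty)$. The oracle returns
\[
\G_k=\zeta_k\e_1\e_1^T+\xi_k\sqrt{1-r_k}\,\e_2\e_{\ell_k}^T.
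\]
At each step it draws, independently, a fair sign $\xi_k$, a uniform index $\ell_k\in\{2,3\}$, and a centered variable $w_k$. It then draws $\zeta_k\in\{\pm1\}$ with conditional mean $\varphi'(\X_{k,11})+w_k$. In (a), $w_k$ is uniform on $[-\frac14,\frac14]$. In (b)--(d), it equals $\frac1{12}$ with probability $\frac34$ and $-\frac14$ otherwise. Both laws have variance $\frac1{48}$. We set
\[
\text{(a) } r_k=w_k+C_0\sqrt{1-\beta},\qquad \text{(b) } r_k=w_k,\qquad \text{(c) } r_k=w_k-\beta w_{k-1},\qquad \text{(d) } r_k=5^{k-K}w_k,
\]
with $r_1=w_1$ in (c). The constant $C_0$ is chosen below and depends only on $\varepsilon$. For $\beta_0$ close enough to one, $|r_k|\le\frac12$.

The oracle is unbiased and $\|\G_k\|_F\le2$. Halving $f$ and $\G_k$ meets the normalization in Assumption 2, and amounts to replacing $\varepsilon$ by $4\varepsilon$. The argument below works for every $\varepsilon>0$, so we omit this factor. Both Gram matrices are diagonal. Their conditional means are constant in (a), (b), and (d), which gives Assumption 3. In (a)--(c), conditioning on $\ell_k$ shows that the inner product of either Gram matrix with a traceless diagonal $\A$ has conditional variance at least $\mathrm{Var}(w_k)\|\A\|_F^2/6$. This gives Assumption 4.

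\emph{Reduction to a stationary drift.} Until $\X_{k,11}$ becomes negative, the run coincides with the run for $\varphi'\equiv\mu$. We analyze the latter, whose inputs $(w_k,\zeta_k,\xi_k,\ell_k)$ are i.i.d., and we extend these inputs to all $k\in\mathbb Z$. Let $t(k)$ be the largest multiple of $T$ smaller than $k$. Define
\[
m_k=(1-\theta)\sum_{i\le k}\theta^{k-i}\zeta_i,\qquad h(v)=(v+\varepsilon)^{-1/2},\qquad H(v)=h(v)-h(1-v).
\]
Implicit constants may now depend on $\theta$, $T$, and $\varepsilon$.

Consider (a), (c), and (d). At time $k$, the first row has the smaller eigenvalue of $\bL_k$ when $\sum_{i=1}^k\beta^{k-i}r_i<0$. In (c) this sum equals $w_k$. In (d) it has the sign of $w_k$, because the earlier terms add up to at most $5^{k-K}/16<|r_k|$ in absolute value. In these two cases put $\chi_k=\mathbf 1\{w_{t(k)}<0\}$. In (a) put
\[
s_k=\sum_{i\le k}\beta^{k-i}r_i,\qquad \chi_k=\mathbf 1\{s_{t(k)}<0\}.
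\]
The variable $s_k$ has a bounded density and differs from the finite sum by a geometrically decaying amount. By the Borel--Cantelli lemma, the two signs eventually agree.

While the first column has the largest eigenvalue of $\bR_{t(k)}$, the rotation moves $\zeta_k$ to position $(1+\chi_k,1)$. The other position of that column receives zero. This leads to the stationary step factor
\begin{equation}\label{omega}
\omega_k=h(1-\alpha_k)+\chi_kH(\alpha_k),\qquad \alpha_k=(1-\beta)\sum_{i\le k}\beta^{k-i}\chi_i.
\end{equation}
To account for the column order, let $I_k$ indicate that $(1-\beta)\sum_{i\le t(k)}\beta^{t(k)-i}\mathbf 1\{\ell_i=2\}\notin[0.4,0.6]$. Chebyshev's inequality gives $\E I_k=\mathcal O(1-\beta)$. If $I_k=0$ and $k$ is large, the first column does lead, since the other two eigenvalues are at most $0.9$. As $h$ is bounded and Lipschitz, almost surely
\begin{equation}\label{compare}
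(\cA_k\M_k)_{11}\le\omega_km_k+\mathcal O\Big(I_k+(1-\beta)\sum_{i\le k}\beta^{k-i}I_i\Big)+o(1)\qquad(k\to\infty),
\end{equation}
where the right-hand side can be chosen independently of $\eta$ and $K$.

In (b), put $\chi_k=\mathbf 1\{w_{t(k)}<0\}$. The rotation moves $\zeta_k$ to position $(1+\chi_k,1+\chi_k)$, and the other diagonal position receives entry $(2,\ell_{t(k)})$ of $\G_k$. Let $\omega_k$ be $h$ applied to the second-moment average at the position of $\zeta_k$, computed from the infinite past. Then (\ref{compare}) holds without the middle term.

We will show that, for some $c_0>0$ and all $\beta$ close to one,
\begin{equation}\label{drift}
\max_k\E[\omega_km_k]\le-c_0\sqrt{1-\beta}.
\end{equation}
This proves the theorem. Indeed, the middle term of (\ref{compare}) has mean $\mathcal O(1-\beta)$. For $\beta$ close to one, the ergodic theorem, applied to groups of $T$ inputs, then shows that the partial sums of the right-hand side of (\ref{compare}) tend to $-\infty$. The partial sums starting at $\tau+1$ thus have an almost surely finite supremum. Choose $x_0$ so that this supremum, including the empty sum, is at most $x_0-\tau/\sqrt\varepsilon$ with probability at least $\frac12$. The first $\tau$ steps move $\X_{k,11}$ by at most $2\eta\tau/\sqrt\varepsilon$. After increasing $x_0$ by another $\tau/\sqrt\varepsilon$, the entry $\X_{k,11}$ never becomes negative on this event.

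\emph{Proof of (\ref{drift}) in (b)--(d).} In (c) and (d), $\alpha_k$ averages variables of mean $\frac14$. In (b), the two diagonal second moments average variables of means $\frac34+\frac14\cdot\frac12=\frac78$ and $\frac14+\frac34\cdot\frac12=\frac58$. These variables are bounded, and they are independent at distances greater than $T$. So the averages converge in $L^2$ to their means as $\beta\to1$. Hence $\omega_k-(h_0+h_1\chi_k)\to0$ in $L^2$ for a constant $h_0$, with $h_1=H(\frac14)>0$ in (c) and (d), and $h_1=h(\frac58)-h(\frac78)>0$ in (b). Since $\E[w_k\mathbf 1\{w_k<0\}]=-\frac1{16}$,
\[
\lim_{\beta\to1}\E[\omega_km_k]=\mu\left(h_0+\frac{h_1}4\right)-\frac{h_1}{16}(1-\theta)\theta^{k-t(k)}.
\]
As $k-t(k)\le T$, all $T$ limits are negative for small enough $\mu_0$.

\emph{Proof of (\ref{drift}) in (a).} Fix $k$ and write $t=t(k)$. Since $\omega_k$ is a function of $(w_i)_{i\le t}$,
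\begin{equation}\label{split}
\E[\omega_km_k]=\mu\E[\omega_k]+(1-\theta)\sum_{i\le t}\theta^{k-i}\E[\omega_kw_i].
\end{equation}
Fix $i\le t$. The variable $\alpha_i$ depends only on inputs before time $i$, and $|\alpha_k-\alpha_i|\le(k-i)(1-\beta)$. Also, $\chi_k=\mathbf 1\{w_i<-\beta s_{i-1}-U\}$, where $U$ is independent of the inputs up to time $i$ and stays bounded as $\beta\to1$. Replacing $\alpha_k$ by $\alpha_i$ in (\ref{omega}) therefore gives
\begin{equation}\label{cov}
\E[\omega_kw_i]=-\E\left[H(\alpha_i)\psi(s_{i-1})\right]+\mathcal O((k-i)(1-\beta)),\qquad \psi(y)=-\E\left[w_i\mathbf 1\{w_i<-\beta y-U\}\right].
\end{equation}
The function $z\mapsto-\E[w_i\mathbf 1\{w_i<z\}]$ is nonnegative, vanishes outside $[-\frac14,\frac14]$, and has integral $\mathrm{Var}(w_i)$. Thus $\psi\ge0$, $\int\psi=1/(48\beta)$, and the support of $\psi$ stays bounded as $\beta\to1$.

We use two standard facts. Weighted sums of independent uniform variables have log-concave densities. Log-concave densities that converge weakly to a nondegenerate Gaussian converge to its density uniformly \citep[Proposition~2]{cule}. By the central limit theorem, $\bar s_i=\sqrt{1-\beta}\,s_i$ tends in law to $N(C_0,\frac1{96})$. Let $p_0>0$ be the density of this limit at zero. Then
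\begin{equation}\label{local}
(1-\beta)^{-1/2}\,\E[\psi(s_{i-1})]\to p_0/48,
\end{equation}
and the left-hand side is bounded uniformly in $i$ for $\beta$ near one.

Now take a lag $l$ with $l(1-\beta)\to v\in(0,\infty)$, and write $\bar s_{i-1}=\beta^l\bar s_{i-1-l}+Z$. Here $Z$ is independent of $\bar s_{i-1-l}$, and its density converges uniformly to a Gaussian density. Conditioning on $\bar s_{i-1-l}$ gives
\[
(1-\beta)^{-1/2}\,\E\left[\mathbf 1\{s_{i-1-l}<0\}\psi(s_{i-1})\right]\to p_0q(v)/48.
\]
In this limit $q(v)=\Pr(Y'<0\,|\,Y=0)$, where $Y$ and $Y'$ are jointly Gaussian with common law $N(C_0,\frac1{96})$ and correlation $e^{-v}$. Each such term is at most the left-hand side of (\ref{local}). Averaging over the lags in $\alpha_i$ and using dominated convergence, we find
\[
(1-\beta)^{-1/2}\,\E\left[\alpha_i\psi(s_{i-1})\right]\to\frac{p_0}{48}\int_0^\infty e^{-v}q(v)\,dv.
\]
Given $Y=0$, the variable $Y'$ has mean $C_0(1-e^{-v})$ and variance at most $\frac1{96}$. So the integral tends to zero as $C_0\to\infty$. Fix $C_0$ such that it is at most $\varepsilon^{3/2}H(0)/2$, noting that $H(0)>0$. Since $H(\alpha)\ge H(0)-\varepsilon^{-3/2}\alpha$, (\ref{cov}) and (\ref{local}) yield
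\[
\limsup_{\beta\to1}\,(1-\beta)^{-1/2}\,\E[\omega_kw_i]\le-p_0H(0)/96.
\]
These normalized terms are $\mathcal O(1+k-i)$ uniformly for $\beta$ near one, so we may pass to the limit in the sum in (\ref{split}). With $\mu=\mu_0\sqrt{1-\beta}$,
\[
\limsup_{\beta\to1}\,(1-\beta)^{-1/2}\,\E[\omega_km_k]\le\frac{\mu_0}{\sqrt\varepsilon}-\frac{\theta^Tp_0H(0)}{96}.
\]
This is negative for small enough $\mu_0$. The expectation depends on $k$ only through $k\bmod T$, so (\ref{drift}) follows.
\end{proof}

\end{document}
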